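\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Mc}{M^{(c)}}
\newcommand{\Mr}{M^{(r)}}
\newcommand{\Ma}{M^{(a)}}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\newcommand{\mc}[1]{\mathcal{#1}}
\allowdisplaybreaks

\begin{document}

\title{Estimating Sample Path Causal Influence\\ Faster than the Process Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample path measure of causal influence is the divergence between the conditional distributions of a time series with and without the past of another. Existing bounds on the error of estimating it over $n$ rounds grow like $\sqrt{n\Mc}$, where $\Mc$ is the regret of a predictor that uses the complete history. We construct a sequential estimator for which $\Mc$ enters only additively. Its place under the square root is taken by the regret $\Ma$ of a binary predictor that models only the causal measure. The bound holds on general alphabets, needs no bounded likelihood ratio, and adapts to weak influence. For bounded ratios we prove that the minimax error has order $\Mc+\sqrt{n\Mr}+\sqrt{n\min\{\Mc,\Ma\}}$, where $\Mr$ is the regret of the restricted predictor. A misspecified model of the measure costs twice its approximation error, and the factor two is optimal. For real-valued Lipschitz autoregressions the result improves $n^{4/5}$ to the minimax rate $n^{3/4}$.
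\end{abstract}

\section{Introduction}

Granger \cite{granger} judged the influence of a time series $Y$ on a time series $X$ by how much the past of $Y$ helps to predict $X$. Directed information \cite{massey} and transfer entropy \cite{schreiber} express this gain as an average over all histories, and Jiao et al.\ \cite{jiao} showed how to estimate the average with universal predictors. Schamberg and Coleman \cite{sc} introduced a version that depends on the observed history. They estimate it by the divergence between a complete and a restricted sequential predictor, and call the cumulative absolute error the causality regret. Their main theorem bounds it by
\begin{equation}\label{eq:old}
\Mc+\Mr+\frac{|\mc X|L}{\sqrt2}\sqrt{n\Mc},
\end{equation}
where $\Mc$ and $\Mr$ bound the regrets of the two predictors. It assumes that the log ratio of the predictors is bounded by $L$, and that a certain cross term is at most $\Mr$. The journal version \cite{sc2} also bounds the causality regret in terms of these two regrets.

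The last term of \eqref{eq:old} pays for learning the whole complete distribution, although only one number per round is wanted. We show that this is unnecessary. Let $\Ma$ be the regret of an auxiliary predictor for an imaginary coin whose bias is proportional to the causal measure. Under the two assumptions of \cite{sc}, we obtain an expected causality regret of order
\begin{equation}\label{eq:new}
\Mc+\Mr+L\sqrt{n\min\{\Mc,\Ma\}}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, needs neither assumption and allows general alphabets. Dropping the second assumption costs a term of order at most $\sqrt{n\Mr}$. Theorem~\ref{thm:lower} shows that the resulting dependence on all three regrets is optimal. In particular, the square root of the complete regret can be avoided when the causal measure is simple, but that of the restricted regret cannot. Our guarantees are in expectation and concern the true measure. Remark~\ref{rem:path} explains why no sequential estimator can meet them on every individual sequence against the comparator of \cite{sc}.

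The construction draws on several known ideas. We regress an estimated information density, the summand of the first estimator in \cite{jiao}, on the history. Regressing such pseudo-outcomes to suppress first-stage errors is familiar for independent data \cite{kennedy,fs}, as are lower bounds for black-box first stages \cite{bkw}. Weighted medians have been combined with multiplicative weights in contextual search \cite{lls} and, closest to our use, in hypothesis selection by Zou \cite{zou}. The optimal factor two in hypothesis selection is due to Bousquet, Kane and Moran \cite{bkm}. Li, Han and Jun \cite{lhj} study sign tests for misspecified regression in absolute error. Our update and its tuning follow \cite{cms,gsv,rooij}, and forming experts by running a learner on invented labels goes back to \cite{bps}. The contribution here is the reduction of causality regret to three self-information regrets for arbitrary dependent processes, together with matching lower bounds.

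\section{Sample Path Measure of Causal Influence}\label{sec:measure}

Let $(X_i,Y_i,Z_i)$, $0\le i\le n$, take values in standard Borel spaces, with $Z$ serving as side information. The \emph{complete} history at time $i$ is $(X^{i-1},Y^{i-1},Z^{i-1})$ and the \emph{restricted} history is $(X^{i-1},Z^{i-1})$. Both include the values at time zero. Let $p_i$ and $q_i$ be the conditional densities of $X_i$ given the complete and restricted histories, with respect to a fixed $\sigma$-finite measure. The causal measure of \cite{sc} is
\[
C_i\triangleq\kl{p_i}{q_i}.
\]
It is the conditional mean, given the complete history, of $\iota_i\triangleq\log(p_i(X_i)/q_i(X_i))$. Logarithms are natural and sums over $i$ run from $1$ to $n$. We suppose throughout that the causally conditioned directed information $I\triangleq E\sum_iC_i$ is finite. No stationarity, Markov property or mixing is assumed.

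\begin{example}\label{ex:finite}
Let $X$ and $Y$ take $k\ge2$ values. Suppose the $Y_i$ are identically distributed, each is independent of $(X^i,Y^{i-1})$, and $p_i=f(\cdot\mid X_{i-1},Y_{i-1})$ for an unknown kernel $f$. The complete distribution has about $k^3$ parameters. The restricted distribution depends only on $X_{i-1}$, so $C_i$ is a function of $(X_{i-1},Y_{i-1})$ and is described by $k^2$ numbers.
\end{example}

Thus the measure can be much simpler than the process, with no special structure imposed on $f$.

For binary constructions, let $[a]$ be the distribution on $\{-1,1\}$ with mean $a$. Put $\kappa(a,b)=\kl{[a]}{[b]}$ and $\kappa(a)=\kappa(a,0)$. We will use the elementary facts
\begin{equation}\label{eq:kappa}
\kappa(a)\ge\frac{a^2}2,\qquad
\kappa(a,b)\le\frac{(a-b)^2}{1-b^2},\qquad
\kappa'(a)=\operatorname{artanh}a,\qquad
\partial_b\kappa(a,b)=\frac{b-a}{1-b^2}.
\end{equation}

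\section{Estimation of the Causal Measure}\label{sec:estimation}

A sequential estimator computes $\hat C_i$ from the complete history at time $i$. We measure it by the causality regret
\[
CR(n)\triangleq\sum_i|\hat C_i-C_i|.
\]
In \cite{sc} the comparison is with the measure $C_i^*$ of the reference distributions that are best in hindsight, on the understanding that $C_i^*\approx C_i$. We use $C_i$ itself and take expectations, for the following reason.

\begin{remark}\label{rem:path}
Take the restricted reference class $\{[0]\}$ and the complete reference class $\{[0],[y_{i-1}/2]\}$, where $y_i=\pm1$, and predict with uniform Bayesian mixtures. The worst case regrets are $0$ and at most $\log2$, and both assumptions of \cite{sc} hold with $L=1$. Let $n$ be even and $x_iy_{i-1}=1$ for $i\le n/2$. If the remaining products all equal $1$, then $C_i^*\equiv\kappa(1/2)\ge1/8$. If they all equal $-1$, then $C_i^*\equiv0$. A sequential estimator acts identically on the two first halves, so $\sum_i|\hat C_i-C_i^*|\ge n/32$ on one of the sequences. Hence \eqref{eq:old} cannot hold on every sequence when predictions respond to the data. The exchange of sum and supremum in \cite[Lemma~1]{sc} treats the predictions as fixed.
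\end{remark}

Let $\hat p_i$ and $\hat q_i$ be predictive densities computed from the complete and restricted histories, respectively.

\begin{assumption}\label{as:regret}
The expected regrets under self-information loss satisfy
\[
E\sum_i\kl{p_i}{\hat p_i}\le\Mc<\infty,\qquad
E\sum_i\kl{q_i}{\hat q_i}\le\Mr<\infty.
\]
\end{assumption}

Worst case regret bounds imply this whenever the reference classes contain the true distributions.

A \emph{candidate} is a sequence $c=(c_1,\dots,c_n)$ in which $c_i\in[0,\Gamma]$ is a function of the complete history at time $i$. Here $\Gamma\ge1$ is fixed. Let $\mc C$ be any class of candidates that contains the zero sequence. It need not contain the true measure, which may be unbounded. Its approximation error is
\[
A\triangleq\inf_{c\in\mc C}A_c,\qquad A_c\triangleq E\sum_i|c_i-C_i|.
\]
An \emph{auxiliary predictor} assigns a probability $b_i(u^{i-1})$ to the event $u_i=1$, using the complete history at time $i$ and bits $u^{i-1}\in\{0,1\}^{i-1}$. These bits are not part of the data. For fixed observations, let $\nu$ be the distribution on $\{0,1\}^n$ with conditional probabilities $b_i$. Let $\rho_c$ be the product of the distributions $\mathrm{Bern}(c_i/\Gamma)$.

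\begin{assumption}\label{as:aux}
The auxiliary predictor has worst case regret at most a known number $\Ma\ge1$. That is, $\rho_c(u^n)\le e^{\Ma}\nu(u^n)$ for all observations, all $c\in\mc C$ and all $u^n$.
\end{assumption}

This places no condition on the process. For $N$ candidates, the uniform mixture has regret at most $\log N$. Adjoining one candidate to any class costs at most $\log2$. In particular, for finite reference classes one only has to count the distinct causal measures that they generate.

We now define the estimator. It uses the first two predictors only through
\[
U_i\triangleq\log\frac{\hat p_i(X_i)}{\hat q_i(X_i)}.
\]
Let $h_T$ be the Huber function, equal to $t^2/(2T)$ for $|t|\le T$ and to $|t|-T/2$ otherwise. Each string $u^{i-1}$ acts as an expert, proposing the value $e_i=\Gamma b_i(u^{i-1})$ and carrying a score $G_{i-1}$. Functions of a string are also regarded as functions of its extensions. Starting from $G_0=0$ and $T_1=\Gamma$, round $i$ proceeds as follows.
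\begin{enumerate}
\item Give $u^{i-1}$ the weight $w_i=\nu(u^{i-1})\exp(G_{i-1}/(4T_i))$. Output the smallest weighted median $\hat C_i$ of the proposals $e_i$.
\item Set $s_i=\operatorname{sign}(e_i-\hat C_i)$ where $e_i\ne\hat C_i$. On the remaining strings give $s_i$ the common value for which $\sum_{u^{i-1}}w_is_i=0$. This value lies in $[-1,1]$ because $\hat C_i$ is a median.
\item Observe $X_i$ and let $\bar U_i$ be $U_i$ clipped to $[-T_i,T_i]$. With $\xi_i(T)\triangleq h_T(U_i)+\hat C_i^2/(2T)$, set
\[
G_i=G_{i-1}+4T_i\log\Big(1+\frac{s_i(\bar U_i-\hat C_i)}{4T_i}\Big),\qquad
T_{i+1}=T_i+\frac{\xi_i(T_i)}{4\Ma}.
\]
\end{enumerate}
Since $T_i\ge\Gamma$, the argument of the logarithm lies in $[1/2,3/2]$. The only numerical inputs are $\Gamma$ and $\Ma$.

The first lemma is deterministic. It says that the experts associated with a candidate cannot often be right about the direction in which the estimate errs.

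\begin{lemma}\label{lem:median}
For all observations with finite $U_1,\dots,U_n$, all $c\in\mc C$ and all $\tau\ge\Gamma$,
\[
E_{\rho_c}\sum_is_i(U_i-\hat C_i)\le10\tau\Ma+2\sum_i\xi_i(\tau).
\]
\end{lemma}

\begin{proof}
Let $\Phi_i=E_\nu\exp(G_{i-1}/(4T_i))$, so that $\Phi_1=1$. The choice of $s_i$ gives $E_\nu\exp(G_i/(4T_i))=\Phi_i$. As $T_{i+1}\ge T_i$, Jensen's inequality gives $\Phi_{i+1}\le\Phi_i^{T_i/T_{i+1}}$. Hence $\Phi_{n+1}\le1$. By Jensen's inequality and Assumption~\ref{as:aux},
\[
E_{\rho_c}G_n\le4T_{n+1}\log E_{\rho_c}e^{G_n/(4T_{n+1})}\le4\Ma T_{n+1}.
\]
In the other direction,
\begin{align}
G_i-G_{i-1}
&\ge s_i(\bar U_i-\hat C_i)-\frac{(\bar U_i-\hat C_i)^2}{4T_i}\label{eq:prod}\\
&\ge s_i(U_i-\hat C_i)-(|U_i|-T_i)_+-\frac{\bar U_i^2+\hat C_i^2}{2T_i}\nonumber\\
&=s_i(U_i-\hat C_i)-\xi_i(T_i),\nonumber
\end{align}
where \eqref{eq:prod} uses $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Since $\sum_i\xi_i(T_i)=4\Ma(T_{n+1}-T_1)$, the left side of the lemma is at most $8\Ma T_{n+1}$.

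Let $j\le n$ be the last index with $T_j\le\tau$. Each $\xi_i$ is nonincreasing, so $\xi_i(T_i)\le\xi_i(\tau)$ for $i>j$. Also $\xi_j(T_j)\le|U_j|+\Gamma/2\le h_\tau(U_j)+\tau$. Therefore
\[
4\Ma T_{n+1}\le4\Ma\tau+\tau+\sum_i\xi_i(\tau),
\]
and the claim follows from $\Ma\ge1$.
\end{proof}

Next we control the effect of the prediction errors on $U_i$. Define
\[
g_i^{(c)}=\log\frac{p_i}{\hat p_i},\qquad
g_i^{(r)}=\log\frac{q_i}{\hat q_i},\qquad
B\triangleq E\sum_i\big|E_{p_i}g_i^{(r)}\big|,\qquad
\Lambda(t)=\min\{t^2,|t|\}.
\]
With the true distributions as references, the second assumption of \cite{sc} gives $B\le\Mr$. The following lemma bounds $B$ without that assumption.

\begin{lemma}\label{lem:ratio}
Under Assumption~\ref{as:regret},
\begin{equation}\label{eq:Lambda}
E\sum_i\Lambda(g_i^{(c)}(X_i))\le3\Mc,\qquad
E\sum_i\Lambda(g_i^{(r)}(X_i))\le3\Mr,\qquad
E\sum_i\Lambda(\iota_i)\le3I,
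\end{equation}
and $B\le3\Mr+\sqrt{12\min\{I,2n\}\Mr}$.
\end{lemma}

\begin{proof}
Let $\phi(t)=t-1+e^{-t}$. For any densities $p,p'$ we have $E_p\phi(\log(p/p'))\le\kl p{p'}$. Moreover $\phi(t)\ge t^2/2$ for $t\le0$, $\phi(t)\ge t^2/3$ for $0\le t\le1$, and $\phi(t)\ge\max\{t/e,t-1\}$ for $t\ge1$. Thus $\Lambda\le3\phi$, which proves \eqref{eq:Lambda}. The same inequalities give $(|t|-1)_+\le\phi(t)$.

Write $g=g_i^{(r)}$ and let $\bar g$ be $g$ clipped to $[-1,1]$. Then
\begin{equation}\label{eq:split}
|E_{p_i}g|\le E_{q_i}g+E_{q_i}|g-\bar g|+E_{p_i}|g-\bar g|+|E_{p_i}\bar g-E_{q_i}\bar g|.
\end{equation}
The function $g$ is determined by the restricted history. Hence $E[E_{p_i}\psi(g)]=E\psi(g(X_i))=E[E_{q_i}\psi(g)]$ for every $\psi\ge0$. It follows that each of the first three terms of \eqref{eq:split} has expected sum at most $\Mr$. By the Cauchy--Schwarz inequality, the last term is at most
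\[
\Big(\int(\sqrt{p_i}-\sqrt{q_i})^2\Big)^{1/2}\big(2E_{p_i}\bar g^2+2E_{q_i}\bar g^2\big)^{1/2}.
\]
The integral is at most $\min\{C_i,2\}$, and $\bar g^2\le\Lambda(g)$. A second use of Cauchy--Schwarz, over time and histories, bounds the expected sum by $\sqrt{12\min\{I,2n\}\Mr}$.
\end{proof}

We can now prove the main result. Its noise level is $V\triangleq\min\{E\sum_i\iota_i^2,\ E\sum_iU_i^2\}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:regret} and~\ref{as:aux}, the estimator above satisfies
\begin{equation}\label{eq:main}
E[CR(n)]\le2A+14\Mc+12\Mr+2B+52\Gamma\Ma+40\sqrt{(V+\Gamma I)\Ma},
\end{equation}
where $2B\le6\Mr+7\sqrt{\min\{I,2n\}\Mr}$.
\end{theorem}

\begin{proof}
The bound on $B$ is Lemma~\ref{lem:ratio}. We may assume $V<\infty$. Put $R=E[CR(n)]$, which is at most $n\Gamma+I$ and so is finite. The zero candidate has error $I$, so it suffices to consider $c\in\mc C$ with $A_c\le I$. Fix $\tau\ge2\Gamma$ and let $\lambda=\Gamma/\tau\le1/2$.

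For every string we have $|e_i-\hat C_i|=s_i(e_i-\hat C_i)$, and hence
\begin{equation}\label{eq:key}
|\hat C_i-C_i|\le2|e_i-C_i|+s_i(C_i-\hat C_i)
\le2|c_i-C_i|+2|e_i-c_i|+s_i(C_i-\hat C_i).
\end{equation}
We sum over $i$ and average, first over $\rho_c$ and then over the data. The first term on the right contributes $2A_c$.

For the second term let $r_i=|\sqrt{e_i}-\sqrt{c_i}|$. Divergence dominates squared Hellinger distance, so the chain rule gives
\[
E_{\rho_c}\sum_ir_i^2\le\Gamma\kl{\rho_c}{\nu}\le\Gamma\Ma.
\]
Also $|e_i-c_i|\le r_i^2+2r_i\sqrt{c_i}\le(1+1/\lambda)r_i^2+\lambda c_i$ and $E\sum_ic_i\le2I$. Therefore
\begin{equation}\label{eq:second}
2E\,E_{\rho_c}\sum_i|e_i-c_i|\le3\tau\Ma+4\lambda I.
\end{equation}

For the third term let $\bar s_i=E_{\rho_c}s_i\in[-1,1]$. The law of $u^{i-1}$ under $\rho_c$ involves only $c_1,\dots,c_{i-1}$, so $\bar s_i$ is determined by the complete history at time $i$. In the decomposition
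\begin{equation}\label{eq:U}
U_i=\iota_i-g_i^{(c)}(X_i)+g_i^{(r)}(X_i)
\end{equation}
all terms are integrable by \eqref{eq:Lambda}. Given that history, $U_i$ has mean $C_i-\kl{p_i}{\hat p_i}+E_{p_i}g_i^{(r)}$. Thus
\begin{align}
E\sum_i\bar s_i(C_i-\hat C_i)
&\le\Mc+B+E\sum_i\bar s_i(U_i-\hat C_i)\nonumber\\
&\le\Mc+B+10\tau\Ma+2E\sum_ih_\tau(U_i)+\lambda(I+R),\label{eq:third}
\end{align}
where \eqref{eq:third} follows from Lemma~\ref{lem:median} and $\hat C_i^2\le\Gamma(C_i+|\hat C_i-C_i|)$.

The function $h_\tau$ is convex and even, with $h_\tau(t)\le\min\{t^2/(2\tau),|t|\}$. As $\tau\ge2$, we have $h_\tau(3t)/3\le\Lambda(t)$. Applying convexity to \eqref{eq:U} gives
\[
h_\tau(U_i)\le\frac{3\iota_i^2}{2\tau}+\Lambda(g_i^{(c)}(X_i))+\Lambda(g_i^{(r)}(X_i)).
\]
Together with \eqref{eq:Lambda} and the direct bound $h_\tau(U_i)\le U_i^2/(2\tau)$, this yields
\begin{equation}\label{eq:huber}
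2E\sum_ih_\tau(U_i)\le3V/\tau+6\Mc+6\Mr.
\end{equation}
Combining \eqref{eq:key}, \eqref{eq:second}, \eqref{eq:third} and \eqref{eq:huber},
\[
(1-\lambda)R\le2A_c+7\Mc+6\Mr+B+13\tau\Ma+5\lambda I+3V/\tau.
\]
Since $(1-\lambda)^{-1}\le1+2\lambda\le2$ and $A_c\le I$, we obtain
\[
R\le2A_c+14\Mc+12\Mr+2B+26\tau\Ma+(14\Gamma I+6V)/\tau.
\]
The estimator does not depend on $\tau$ or $c$. Choosing $\tau=2\Gamma+\sqrt{(V+\Gamma I)/\Ma}$ and taking the infimum over $c$ proves \eqref{eq:main}.
\end{proof}

The theorem adapts to weak influence. If $|\iota_i|\le\Gamma$, then $V\le3\Gamma I$ by \eqref{eq:Lambda}, and
\[
E[CR(n)]\le2A+O\Big(\Mc+\Mr+\Gamma\Ma+\sqrt{I(\Mr+\Gamma\Ma)}\Big).
\]
Here the directed information has replaced the horizon. For a direct comparison with \eqref{eq:old}, we specialize to bounded predictors.

\begin{corollary}\label{cor:bounded}
Suppose in addition that $|\log(\hat p_i/\hat q_i)|\le L$ for all $i$, that $\Gamma=L$ and $A=0$, and that $\Mc,\Mr,\Ma\le n$. Then a sequential estimator achieves
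\[
E[CR(n)]\le K\Big(\Mc+\Mr+B+L\sqrt{n\min\{\Mc,\Ma\}}\Big)
\]
with an absolute constant $K$, and $B\le8\sqrt{n\Mr}$. When $B\le\Mr$, this gives \eqref{eq:new}.
\end{corollary}

\begin{proof}
The bound on $B$ follows from Lemma~\ref{lem:ratio}. We have $V\le nL^2$, and \eqref{eq:U} gives $I\le nL+\Mc\le2nL$. If $\Ma\le\Mc$, apply Theorem~\ref{thm:main}. Otherwise use the plug-in estimator and the argument of \cite{sc}, taken in expectation. By Pinsker's inequality,
\[
|\kl{\hat p_i}{\hat q_i}-C_i|\le L\sqrt{2\kl{p_i}{\hat p_i}}+\kl{p_i}{\hat p_i}+|E_{p_i}g_i^{(r)}|.
\]
The expected sum is at most $L\sqrt{2n\Mc}+\Mc+B$.
\end{proof}

\section{Optimality of the Bound}\label{sec:lower}

An \emph{instance} consists of a family of laws, a class $\mc C$ with $\Gamma=1$, and three predictors with $|\log(\hat p_i/\hat q_i)|\le1$. We require that $A=0$ and that Assumptions~\ref{as:regret} and~\ref{as:aux} hold under every law in the family. Define
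\[
\mc R(n,\Mc,\Mr,\Ma)\triangleq\sup_{\text{instances}}\ \inf_{\text{sequential estimators}}\ \sup_{\text{laws}}E[CR(n)].
\]

We use two standard testing arguments; see \cite{tsybakov}. First, suppose two mixtures of laws are both equal to $\bar P$. If the causal measure is almost surely $c$ under each law in the first mixture and $c'$ under each law in the second, the triangle inequality shows that every estimator has maximal risk at least
\begin{equation}\label{eq:twopoint}
\frac12E_{\bar P}\sum_i|c_i-c_i'|.
\end{equation}
Second, we use Assouad's lemma in the following form. Let the laws be indexed by $\theta\in\{-1,1\}^m$, and let the loss dominate a sum of $m$ nonnegative terms. Suppose that whenever $\theta$ and $\theta'$ differ only in coordinate $j$, their laws have divergence at most $1/2$ and their $j$th loss terms add up to at least $\Delta$ for every estimate. Then the maximal risk is at least $m\Delta/4$.

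\begin{theorem}\label{thm:lower}
For all $\Mc,\Mr,\Ma\in[2,n]$, up to absolute constant factors,
\[
\mc R(n,\Mc,\Mr,\Ma)\asymp\Mc+\sqrt{n\Mr}+\sqrt{n\min\{\Mc,\Ma\}}.
\]
The lower bound holds with $|\mc X|=2$, $|\mc Y|\le4$ and no side information. It remains valid if all three regrets are bounded in the worst case and the estimator sees the whole sample.
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{cor:bounded}. For the lower bound it suffices to give one instance for each term. The auxiliary predictor is always the uniform mixture.

Let $F_0,F_1,\dots$ be fresh uniform signs. For $a\in[-1/2,1/2]^n$, let $P_a$ be the law with $Y_i=F_i$ and $p_i=[a_iF_{i-1}]$. Then $q_i=[0]$ and $C_i=\kappa(a_i)$. For these laws we take $\hat q_i=[0]$, which has zero regret. Any mixture predictor $\hat p_i$ over them satisfies $|\log(\hat p_i/\hat q_i)|\le\log2$.

\emph{The first term.} Let $m=\lfloor\Mc\rfloor$. The family consists of $P_0$ and the $2^m$ laws with $a_i=\pm1/2$ for $i\le m$ and $a_i=0$ afterwards. The predictor $\hat p_i=[0]$ has worst case regret $m\log(3/2)\le\Mc$. There are only two causal measures, namely zero and $\kappa(1/2)\mathbf 1\{i\le m\}$. The $2^m$ laws average to $P_0$, so \eqref{eq:twopoint} gives the lower bound $m/16$.

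\emph{The second term.} Let $m=\lfloor\Mr\rfloor$, $\ell=\lfloor n/m\rfloor$ and $\delta=1/(16\sqrt\ell)$. Divide the first $m\ell$ rounds into $m$ blocks of length $\ell$, and attach a sign $W_j$ to block $j$. For $i$ in block $j$ set
\[
Y_{i-1}=(F_{i-1},W_j),\qquad p_i=[\mu_i],\qquad\mu_i=F_{i-1}/2+\delta W_j.
\]
In the remaining rounds $Y$ is constant and $p_i=[0]$. The family consists of the laws $Q_\theta$ with $W=\theta\in\{-1,1\}^m$, together with their average $\bar Q$. They share the same complete distributions, so $\hat p_i=p_i$ has zero regret.

Under $Q_\theta$ we have $q_i=[\delta\theta_j]$. Under $\bar Q$ we have $q_i=[\delta\hat W_i]$, where $\hat W_i=E_{\bar Q}[W_j\mid X^{i-1}]$. Take the latter as $\hat q_i$. It is a uniform Bayesian mixture, so its worst case regret is at most $m\log2\le\Mr$. All ratios $p_i/q_i$ lie in $[7/17,5/3]$, so their logarithms are bounded by one in absolute value.

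Under \emph{every} $Q_\theta$, the causal measure agrees almost surely with the single function $c_i=\kappa(\mu_i,\delta W_j)$ of the complete history. Under $\bar Q$ it is $c_i'=\kappa(\mu_i,\delta\hat W_i)$. Both vanish outside the blocks. Hence $\mc C=\{0,c,c'\}$ suffices, with regret $\log3\le\Ma$. By \eqref{eq:kappa},
\[
|c_i-c_i'|\ge(1/2-2\delta)\,\delta\,|W_j-\hat W_i|\ge\tfrac38\delta|W_j-\hat W_i|.
\]
Under $\bar Q$ the blocks are independent, and given $W_j$ the variables $X_i$ in block $j$ are independent with law $[\delta W_j]$. The mutual information between $W_j$ and $X^{i-1}$, which equals $E_{\bar Q}\kappa(\hat W_i)$, is therefore at most $\ell\kappa(\delta)\le1/256$. Consequently
\[
E_{\bar Q}|W_j-\hat W_i|=1-E_{\bar Q}\hat W_i^2\ge1-2/256\ge2/3.
\]
Now \eqref{eq:twopoint} gives the lower bound $m\ell\delta/8\ge\sqrt{nm/2}/128$.

\emph{The third term.} Let $m=\lfloor\min\{\Mc,\Ma\}\rfloor$, and define $\ell$, $\delta$ and the blocks from this $m$ as above. Use the laws $P_a$ with $a_i=1/4+\delta\theta_j$ in block $j$ and $a_i=0$ outside the blocks. Uniform mixtures have complete regret at most $m\log2$ and auxiliary regret at most $\log(2^m+1)\le m$. By \eqref{eq:kappa}, flipping $\theta_j$ changes $C_i$ by at least $3\delta/8$ throughout block $j$, and the two laws have divergence at most $8\ell\delta^2\le1/2$. Assouad's lemma gives the lower bound $3m\ell\delta/32$, which has order $\sqrt{nm}$.
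\end{proof}

The coefficient of the approximation error is also best possible.

\begin{proposition}\label{prop:two}
No sequential estimator satisfies Theorem~\ref{thm:main} with $2A$ replaced by $\alpha A$ for a constant $\alpha<2$, even if all other terms are multiplied by an arbitrary constant.
\end{proposition}

\begin{proof}
Fix $\epsilon\in(0,1)$, put $\delta=n^{-1/4}$ and $\gamma=\kappa'(1/4)$, and let $n\to\infty$. With independent $\zeta_i\sim\mathrm{Bern}(\epsilon)$, define two priors on the laws $P_a$, one for each sign in
\[
a_i=1/4\pm\delta(1-\zeta_i/\epsilon).
\]
Under both priors the $a_i$ are independent with mean $1/4$, so the data have the same law. Take $\hat p_i=[F_{i-1}/4]$ and $\hat q_i=[0]$, and let $\mc C$ consist of the constants $0$ and $\kappa(1/4\pm\delta)$, with $\Gamma=1$. Uniformly in $a$ we have $\Mc=O(n\delta^2)$, so all terms of \eqref{eq:main} other than $2A$ are $O(\sqrt n)=o(n\delta)$. Under either prior, the mean of $A$ is at most $(1+o(1))\gamma n\delta$.

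Write $\hat C_i=\kappa(1/4)+\gamma\delta t$. The variable $t$ is independent of $\zeta_i$ and has the same law under both priors. Expanding $\kappa$ at $1/4$, the two expected errors in round $i$ add up to at least
\begin{align*}
&\gamma\delta\,E\big[|t-(1-\zeta_i/\epsilon)|+|t+(1-\zeta_i/\epsilon)|\big]-O(\delta^2)\\
&\qquad\ge2\gamma\delta\,E|1-\zeta_i/\epsilon|-O(\delta^2)=4(1-\epsilon)\gamma\delta-O(\delta^2).
\end{align*}
Hence $\alpha\ge2(1-\epsilon)$ for every $\epsilon$.
\end{proof}

\section{Applications}\label{sec:applications}

We first return to Example~\ref{ex:finite}, with $n\ge2$. The add-one predictor on $k$ symbols has worst case regret at most $(k-1)\log(n+1)$. Let $\mc C$ consist of all time-invariant functions of $(X_{i-1},Y_{i-1})$ with values in $[0,\Gamma]$. Running add-one predictors separately in each context, we may take
\[
\Mc=k^3\log(n+1),\qquad\Mr=\Ma=k^2\log(n+1).
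\]
For $t\ge0$ we have $P(\iota_i>t)\le P(q_i(X_i)<e^{-t})\le ke^{-t}$ and $P(\iota_i<-t)\le e^{-t}$. Thus $V=O(n\log^2k)$, and also $I\le n\log k$. With $\Gamma=\log(kn)$, Jensen's inequality gives $A\le E\sum_i(\iota_i-\Gamma)_+\le1$. Up to logarithmic factors, Theorem~\ref{thm:main} bounds the expected causality regret by $k^3+k\sqrt n$ for every kernel. With the same predictors, $\sqrt{n\Mc}$ has order $k^{3/2}\sqrt n$ and the last term of \eqref{eq:old} has order $k^{5/2}\sqrt n$.

For continuous alphabets the exponent of $n$ improves. Let $X_i,Y_i\in[0,1]^d$. Suppose $X_0$ and all $Y_i$ are uniform, $Y_i$ is independent of $(X^i,Y^{i-1})$, and $p_i=f(\cdot\mid X_{i-1},Y_{i-1})$. For $0<\beta\le1$, let $\mc F$ be the set of conditional densities with $1/4\le f\le2$ and $|f(v)-f(v')|\le\|v-v'\|^\beta$ on $[0,1]^{3d}$.

\begin{corollary}\label{cor:holder}
With constants depending only on $\beta$ and $d$,
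\[
\inf_{\text{sequential estimators}}\ \sup_{f\in\mc F}E[CR(n)]\asymp n^{1-\beta/(2\beta+2d)}.
\]
\end{corollary}

\begin{proof}
A bounded set of $\beta$-H\"older functions on $[0,1]^r$ contains an $\epsilon$-net in the supremum norm of log cardinality $O(\epsilon^{-r/\beta})$ \cite{kt}. For conditional densities bounded below by $1/4$, the uniform mixture over such a net has expected regret at most $O(\epsilon^{-r/\beta})+4n\epsilon^2$. The best $\epsilon$ gives $O(n^{r/(2\beta+r)})$. This applies to $f$ with $r=3d$, and to the restricted kernel $q(x\mid x')=\int f(x\mid x',y)\,dy$ with $r=2d$.

The causal measure is the function $\int f\log(f/q)\,dx$ of the $2d$ variables $(X_{i-1},Y_{i-1})$. It is uniformly $\beta$-H\"older and bounded by $\Gamma=3$. Let $\mc C$ be an $\epsilon$-net of these functions together with zero, where $\epsilon=n^{-\beta/(2\beta+2d)}$. Then
\[
A\le n\epsilon,\qquad\Mr,\Ma=O(n\epsilon^2),\qquad V,I=O(n),\qquad
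\Mc=O\big(n^{1-2\beta/(2\beta+3d)}\big)=O(n\epsilon).
\]
Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, partition $[0,1]^{2d}$ into cubes of side $\eta=1/(4\lceil n^{1/(2\beta+2d)}\rceil)$. Let $\psi(x)$ be twice the first coordinate of $x$ minus one, and keep the $m=\eta^{-2d}/4$ cubes on which $\psi(y)\ge1/2$. Fix a nonzero Lipschitz function $\omega(x',y)$ supported in the interior of the unit cube, with $|\omega|\le1/4$ and $\int\omega(x',y)\,dy=0$. Let $\omega_j$ be its rescaled copy in cube $j$, and set
\[
f_\theta(x\mid x',y)=1+\psi(x)a_\theta(x',y),\qquad
a_\theta=\alpha\psi(y)+\alpha\eta^\beta\sum_j\theta_j\omega_j.
\]
For a small constant $\alpha\in(0,1/2]$, all $f_\theta$ belong to $\mc F$. Here $q\equiv1$, so each pair $(X_i,Y_i)$ is uniform. The causal measure is $\Psi(a_\theta)$, where $\Psi(a)=\int(1+a\psi)\log(1+a\psi)$.

We have $\Psi'(0)=0$ and $\Psi''\ge1/6$, and $a_\theta\ge\alpha/4$ on the kept cubes. Flipping $\theta_j$ therefore changes $\Psi(a_\theta)$ on cube $j$ by at least a constant times $\eta^{\beta+2d}$ in $L^1$. The divergence between the two laws of the whole sample is at most $n\alpha^2\eta^{2\beta+2d}\le1/2$.

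Given the earlier observations, $v=(X_{i-1},Y_{i-1})$ has density at least $1/4$. Regarding $\hat C_i$ as a function of $v$ determined by those observations,
\[
E|\hat C_i-C_i|\ge\frac14E\int|\hat C_i(v)-\Psi(a_\theta(v))|\,dv.
\]
Sum over $i$ and apply Assouad's lemma with $\Delta$ of order $n\eta^{\beta+2d}$. This gives a lower bound of order $n\eta^\beta$, as required.
\end{proof}

With the same complete predictor, $\sqrt{n\Mc}$ has order $n^{1-\beta/(2\beta+3d)}$. For $d=\beta=1$ this is $n^{4/5}$, whereas the minimax rate is $n^{3/4}$.

\section{Discussion}\label{sec:discussion}

The causal measure can be tracked more accurately than the complete distribution that defines it. An error in the complete predictor biases $U_i$ only by a divergence, which is of second order. An error in the restricted predictor is averaged under $p_i$ rather than $q_i$, so its effect is of first order. Theorem~\ref{thm:lower} shows that no estimator avoids this asymmetry in general, although particular families may be easier.

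The general estimator keeps $2^{i-1}$ weights in round $i$ and is not computationally efficient. For $N$ candidates the weights can be placed on the candidates themselves. The proofs then apply with $\nu$ uniform and $\rho_c$ a point mass, and each round needs one weighted median of $N$ numbers. We leave open whether an arbitrary auxiliary predictor can be used efficiently, and whether \eqref{eq:main} has an equally general counterpart with exponential tail bounds.

\end{document}
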